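\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\inner}[2]{\langle {#1}, {#2} \rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\title{A Continuity Dichotomy for the Wasserstein Barycenter of Two Elliptically Contoured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang showed that Wasserstein barycenters preserve radial contours, and asked whether continuous generator functions give a continuous barycenter. We prove that they do, and we determine exactly how far this extends to two elliptically contoured distributions on $\R^d$, $d\ge2$, with scatter matrices $\Sigma_0,\Sigma_1$ and finite second moments. If $\Sigma_0\Sigma_1$ is a scalar matrix, continuous generator functions always give a barycenter with a continuous density. If it is not, then for a Baire generic pair of positive continuous generator functions the Monge map is Lipschitz on no ball, and the density of every barycenter with positive weights has essential infimum zero on every ball. Such a density cannot be made continuous on any ball. In particular, among distributions with a common scatter matrix, only the radially contoured ones always pass continuity on to their barycenters.
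\end{abstract}

\section{Introduction}

The Wasserstein barycenter \cite{AC} averages probability distributions by transporting their mass, and for two distributions it is the McCann interpolation \cite{McCann}. A basic question is which properties of the marginals it inherits. Absolute continuity and boundedness of the density are inherited \cite{AC,KP,McCann}. For two positive, locally H\"older densities on $\R^d$, the regularity theory of Caffarelli \cite{Caf,CF} shows that the barycenter has a positive continuous density. For merely continuous data, second derivative bounds fail already for the Poisson equation, and counterexamples marking the limits of the theory for the Monge--Amp\`ere equation were given by Wang \cite{Wang}. Those constructions are free to choose the right-hand side as a function of several variables. An elliptically contoured distribution offers much less freedom: once its center and scatter matrix are fixed, it is determined by a generator function of one variable.

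When the marginals share a generator function, the Monge maps are affine \cite{Gelbrich}. For different generator functions, the radial case was treated in \cite{CRT,GW,CZ}. Chen and Zhang \cite{CZ} proved that the barycenter of radially contoured distributions is radially contoured in a generalized sense, and gave numerical evidence that elliptical contours are not preserved. They closed by asking whether the barycenter is continuous when the radial generator functions are. Recently, Ansari and R\"uschendorf \cite{AR} reduced the transport between two elliptical distributions to a problem whose dimension is the number of distinct eigenvalues of $\Sigma_0\Sigma_1$, and found the Monge map when there is only one. Del Barrio, Matr\'an and Rodr\'iguez-V\'itores \cite{BMR} characterized when the natural explicit map is optimal and gave an exact nonelliptical barycenter. These results concern formulas and the shape of contours. We know of no earlier example in which the barycenter of two elliptically contoured distributions loses continuity.

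In this paper, we answer the question of Chen and Zhang and find the exact range of the answer. If the product of any two of the scatter matrices is scalar, as in the radial case, then continuous generator functions give a continuous barycenter density, even if they have zeros (Theorem \ref{thm:cont}). Our main result is the converse (Theorem \ref{thm:main}). Whenever $\Sigma_0\Sigma_1$ is not scalar, a generic pair of positive continuous generator functions gives intermediate distributions whose densities are continuous on no ball. This happens for ellipsoids arbitrarily close to spheres and generator functions arbitrarily close to the Gaussian one.

The mechanism is as follows. A fast oscillation of one generator function changes the derivative of the Monge map by an explicit rank one matrix. The changes produced by the two generator functions do not commute. Raising one function, raising the other, and lowering them in the same order restores their values at a point but stretches the map there. Repeating this on finer scales makes the stretching unbounded, while the generator functions hardly move. Superposing oscillations on separated scales is the idea behind laminate constructions \cite{MS,CFM}, and Monge--Amp\`ere equations with periodic data were studied in \cite{CL}. Here we cannot choose the directions of oscillation, and we must solve the transport problem exactly after each step.

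Section \ref{sec2} collects the results that we use. Section \ref{sec3} proves continuity. Section \ref{sec4} studies oscillating generator functions, and Section \ref{sec5} derives the counterexamples and the classification. Section \ref{sec6} lists what remains open.

\medskip
\noindent\textbf{Notation} Throughout, $d\ge2$.
\begin{itemize}
\item $\R_+=[0,+\infty)$, and $\Gamma_N=\{\lambda\in\R_+^N:\sum_j\lambda_j=1\}$.
\item $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $A:B=\operatorname{tr}(A^\top B)$.
\item A scalar matrix is a multiple of the identity $I_d$.
\item $\omega$ is the surface measure of the unit sphere $\mathbb S^{d-1}$. Balls are open and nonempty.
\item $\mathcal P_2(\R^d)$ is the set of probability measures with finite second moment, $W_2$ is the quadratic Wasserstein distance, and $T_\#\mu$ is the push-forward of $\mu$ by $T$.
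\end{itemize}

\section{Review of related results}\label{sec2}

A Wasserstein barycenter of $\mu_1,\dots,\mu_N\in\mathcal P_2(\R^d)$ with weights $\lambda\in\Gamma_N$ is a minimizer of $\mu\mapsto\sum_j\lambda_jW_2(\mu_j,\mu)^2$.

\begin{theorem}[Agueh and Carlier \cite{AC}]\label{thm:AC}
If the $\mu_j$ have densities, the barycenter is unique. If $(X_1,\dots,X_N)$ maximizes $E\|\sum_j\lambda_jX_j\|^2$ among all couplings of the $\mu_j$, then the barycenter is the law of $\sum_j\lambda_jX_j$.
\end{theorem}

Translating each $\mu_j$ by $m_j$ translates the barycenter by $\sum_j\lambda_jm_j$. We therefore place all centers at the origin in the proofs.

If $\mu_0$ has a density, the optimal coupling of $\mu_0$ and $\mu_1$ is unique. It is induced by the Monge map $T=\nabla u$, the unique gradient of a convex function with $T_\#\mu_0=\mu_1$ \cite{Brenier}. The barycenter with weights $(1-t,t)$ is
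\[
\mu_t=(T_t)_\#\mu_0,\qquad T_t(x)=(1-t)x+tT(x).
\]

\begin{theorem}[{Cordero-Erausquin and Figalli \cite[Corollary 5]{CF}}]\label{thm:CF}
Let $\mu_0,\mu_1\in\mathcal P_2(\R^d)$ have positive continuous densities $f_0,f_1$ on $\R^d$. Then $T$ is a homeomorphism of $\R^d$. If $f_0,f_1\in C^{k,\alpha}_{\rm loc}$ with $k\ge0$ and $0<\alpha<1$, then $T$ is a diffeomorphism of class $C^{k+1,\alpha}_{\rm loc}$.
\end{theorem}

In the second case $DT=D^2u$ is positive definite and
\begin{equation}\label{MA}
\det D^2u(x)=\frac{f_0(x)}{f_1(\nabla u(x))}.
\end{equation}
Smooth solutions of analytic elliptic equations are analytic \cite{Morrey}, so $u$ is real analytic when $f_0$ and $f_1$ are. We also need a standard stability property, whose short proof we include.

\begin{lemma}\label{lem:stab}
Let $\mu_j^k\to\mu_j$ in $W_2$ for $j=0,1$, where all the measures have positive continuous densities on $\R^d$. Then the Monge maps $T^k$ converge to $T$ locally uniformly.
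\end{lemma}

\pf The couplings $(\operatorname{Id},T^k)_\#\mu_0^k$ are tight, and every weak limit is optimal by lower semicontinuity of the cost. Hence they converge to $(\operatorname{Id},T)_\#\mu_0$, whose support is the graph of $T$. So for every $z$ there are $z_k\to z$ with $T^k(z_k)\to T(z)$.

Let $x_k\to x$. By monotonicity, $\inner{T^k(x_k)-T^k(z_k)}{x_k-z_k}\ge0$. If a subsequence of $T^k(x_k)$ tended to infinity with limiting direction $e$, we would get $\inner{e}{x-z}\ge0$ for all $z$, which is impossible. Any limit point $y$ of $T^k(x_k)$ satisfies $\inner{y-T(z)}{x-z}\ge0$ for all $z$. Letting $z\to x$ along every direction gives $y=T(x)$. \eop

\section{Wasserstein barycenter for reciprocal scatter matrices}\label{sec3}

\begin{definition}[Elliptically contoured distribution]
Let $\Sigma$ be symmetric positive definite and $\rho:\R_+\to\R_+$. We write $\mu=E_d(m,\Sigma,\rho)$ if $\mu\in\mathcal P_2(\R^d)$ and
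\[
\mathrm d\mu(x)=\frac1Z\,\rho\big((x-m)^\top\Sigma^{-1}(x-m)\big)\dx
\]
for some constant $Z>0$. We call $\Sigma$ the scatter matrix and $\rho$ the generator function. If $\Sigma$ is scalar, $\mu$ is radially contoured. Two scatter matrices are called reciprocal if their product is scalar.
\end{definition}

\begin{remark}
In \cite{CZ}, a radial generator function is written in terms of the radius instead of its square. This makes no difference to its continuity.
\end{remark}

The coupling in the next proof is the known one \cite{CRT,GW,AR}. The point is the continuity of the density, including at the center and at the edges of the support.

\begin{theorem}\label{thm:cont}
Let $\mu_j=E_d(m_j,\Sigma_j,\rho_j)$, $j=1,\dots,N$, have continuous generator functions. Suppose that $\Sigma_i$ and $\Sigma_j$ are reciprocal whenever $i\neq j$. Then for every $\lambda\in\Gamma_N$ the barycenter has a continuous density on $\R^d$. In particular, this holds for radially contoured distributions.
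\end{theorem}

\pf We discard the marginals of weight zero. Put $M_j=\Sigma_j^{1/2}$. For $i\ne j$ we have $M_iM_j=c_{ij}I_d$ with $c_{ij}>0$. The $M_j$ commute, so after a rotation they are diagonal.

\textbf{Step 1.} We identify the barycenter. If $Y_j\sim\mu_j$, then $M_j^{-1}Y_j$ has a density $g_j(\norm{x})$ with $g_j$ continuous on $\R_+$. Its norm has the distribution function
\[
F_j(r)=\omega\int_0^rv^{d-1}g_j(v)\,\mathrm dv.
\]
The quantile function $Q_j$ is positive and strictly increasing on $(0,1)$, and $F_j(Q_j(s))=s$. Let $S$ and $\Theta$ be independent and uniform on $(0,1)$ and $\mathbb S^{d-1}$, and put $X_j=Q_j(S)M_j\Theta\sim\mu_j$. For every coupling $(Y_j)$ and $i\ne j$, the Cauchy--Schwarz and rearrangement inequalities give
\[
E\inner{Y_i}{Y_j}=c_{ij}E\inner{M_i^{-1}Y_i}{M_j^{-1}Y_j}\le c_{ij}\int_0^1Q_iQ_j\,\mathrm ds=E\inner{X_i}{X_j}.
\]
By Theorem \ref{thm:AC}, the barycenter is the law of $M(S)\Theta$, where $M(s)=\sum_j\lambda_jQ_j(s)M_j$.

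\textbf{Step 2.} We compute its density. The set
\[
G=\{s\in(0,1):g_j(Q_j(s))>0\text{ for all }j\}
\]
has measure one, because $Q_j(S)$ has density $\omega r^{d-1}g_j(r)$. By the inverse function theorem, $G$ is open and each $Q_j$ is $C^1$ on $G$, with $Q_j'=1/(\omega Q_j^{d-1}g_j(Q_j))$.

The map $(s,z)\mapsto M(s)z$ is injective on $(0,1)\times\mathbb S^{d-1}$, since $\norm{M(s)^{-1}x}$ is strictly decreasing in $s$ for $x\ne0$. On $G\times\mathbb S^{d-1}$ its Jacobian satisfies, for every $j$,
\[
J(s,z)=\det M\,\inner{z}{M^{-1}M'z}=\sum_{i=1}^dz_i^2M_{ii}'\prod_{l\neq i}M_{ll}\ \ge\ \lambda_j^d\det M_j\;Q_j^{d-1}Q_j'>0 .
\]
So the image $\Omega$ of $G\times\mathbb S^{d-1}$ is open and carries the barycenter. On $\Omega$ the density $p$ is continuous, and
\begin{equation}\label{bound}
p(M(s)z)=\frac1{\omega J(s,z)}\le\frac{g_j(Q_j(s))}{\lambda_j^d\det M_j},\qquad j=1,\dots,N.
\end{equation}

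\textbf{Step 3.} We extend $p$ continuously. Suppose first that all $g_j(0)$ are positive. As $s\to0$ we have $Q_j(s)\sim a_js^{1/d}$ and $Q_j'(s)\sim a_js^{1/d-1}/d$, where $a_j=(d/(\omega g_j(0)))^{1/d}$. Thus $\Omega$ contains a punctured neighborhood of the origin, and
\[
J(s,z)\to\frac1d\det\Big(\sum_j\lambda_ja_jM_j\Big)>0
\]
uniformly in $z$. Hence $p$ extends continuously to the origin, and in this case we add the origin to $\Omega$.

In all cases, set $p=0$ outside the open set $\Omega$. It remains to show that $p(x_n)\to0$ whenever $x_n=M(s_n)z_n\to x\notin\Omega$ with $s_n\in G$. The sequences $Q_j(s_n)$ are bounded because $x_n$ is. Arguing along subsequences, we may assume that $s_n\to s$, $z_n\to z$ and $Q_j(s_n)\to r_j$. Then $F_j(r_j)=s$.

Suppose that $g_j(r_j)>0$ for all $j$. Then $s<1$. If $s=0$, all $r_j$ vanish, so $x=0$ and the origin has been added to $\Omega$. If $s>0$, each $F_j$ is strictly increasing near $r_j$, so $r_j=Q_j(s)$, $s\in G$ and $x=M(s)z\in\Omega$. Both cases contradict $x\notin\Omega$. Therefore $g_j(r_j)=0$ for some $j$, and (\ref{bound}) gives $p(x_n)\to0$. \eop

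\begin{example}
The first numerical example in \cite[Section 5]{CZ} has the reciprocal scatter matrices $\operatorname{diag}(1,1/4)$ and $\operatorname{diag}(1/4,1)$. Its barycenter therefore has a continuous density, given by the equality in (\ref{bound}).
\end{example}

\section{Optimal transport for oscillating generator functions}\label{sec4}

We now fix two scatter matrices $\Sigma_0,\Sigma_1$ and write $q_j(x)=x^\top\Sigma_j^{-1}x$.

\begin{definition}[Space of generator functions]
Let $\G$ be the set of continuous $\rho:\R_+\to(0,+\infty)$ with $\int_{\R^d}(1+\norm x^2)\rho(\norm x^2)\dx<+\infty$, equipped with the metric
\[
D(\rho,\tilde\rho)=\min\Big\{1,\ \sup_{\R_+}|\log\rho-\log\tilde\rho|\Big\}.
\]
On $\G^2$ we use the maximum of the two distances. The Monge map of a pair $(\rho_0,\rho_1)\in\G^2$ is the Monge map from $E_d(0,\Sigma_0,\rho_0)$ to $E_d(0,\Sigma_1,\rho_1)$. The pair is called smooth if $\rho_0,\rho_1\in C^\infty(\R_+)$.
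\end{definition}

The space $\G$ is complete, and convergence in $\G$ implies $W_2$ convergence of the distributions by dominated convergence. By Theorem \ref{thm:CF}, the Monge map of a smooth pair is a smooth diffeomorphism.

For a positive definite matrix $A$, nonzero vectors $\xi,\zeta$ and $\tau\in\R$, define the positive definite matrices
\[
\Phi_\xi^\tau(A)=A+(e^\tau-1)\frac{\xi\xi^\top}{\inner{\xi}{A^{-1}\xi}},\qquad
\Psi_\zeta^\tau(A)=\big(\Phi_\zeta^\tau(A^{-1})\big)^{-1}.
\]
They depend continuously on all their arguments. The goal of this section is Theorem \ref{thm:large}, which rests on three lemmas. The first shows that $\Phi$ and $\Psi$ can be realized by changing one generator function on a short interval.

\begin{lemma}\label{lem:osc}
Let $(\rho_0,\rho_1)$ be a smooth pair with Monge map $T$. Let $x_0\ne0$ and $y_0=T(x_0)\ne0$, and put $A=DT(x_0)$, $\xi=\Sigma_0^{-1}x_0$, $\zeta=\Sigma_1^{-1}y_0$. Let $|\tau|\le1/4$ and $\eta>0$. Then there are $h\in C^\infty(\R_+)$ and $\tilde x\in\R^d$ such that, with $\tilde T$ the Monge map of $(\rho_0e^h,\rho_1)$:
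\begin{enumerate}
\item $|h|\le2|\tau|$, and $h(s)=0$ when $|s-q_0(x_0)|\ge\eta$.
\item Each of $\norm{\tilde x-x_0}$, $\|\tilde T(\tilde x)-y_0\|$, $|h(q_0(\tilde x))-\tau|$ and $\|D\tilde T(\tilde x)-\Phi_\xi^\tau(A)\|$ is less than $\eta$.
\end{enumerate}
The same statement holds for the pair $(\rho_0,\rho_1e^h)$, with $q_0(x_0)$, $q_0(\tilde x)$ and $\Phi^\tau_\xi$ replaced by $q_1(y_0)$, $q_1(\tilde T(\tilde x))$ and $\Psi_\zeta^\tau$.
\end{lemma}

\pf The second statement is the first one applied to $T^{-1}$ at $y_0$, with a smaller $\eta$. We prove the first.

\textbf{Step 1.} We define the perturbation. Let $\theta=e^\tau-1$. Choose a smooth $\chi:\R_+\to[0,1]$ that equals $1$ near $q_0(x_0)$ and vanishes when $|s-q_0(x_0)|\ge\eta$. Define
\[
h_k(s)=\log\big(1+\theta\chi(s)\cos ks\big),\qquad k=1,2,\dots
\]
Then $|h_k|\le|\theta|/(1-|\theta|)\le2|\tau|$, so $h_k$ has the first property.

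The image under $q_0$ of an absolutely continuous measure is absolutely continuous. By the Riemann--Lebesgue lemma, the normalizing constant of $\rho_0e^{h_k}$ therefore tends to that of $\rho_0$, and the distributions converge weakly together with their second moments. Let $u_k$ and $u$ be the convex potentials of $(\rho_0e^{h_k},\rho_1)$ and $(\rho_0,\rho_1)$, normalized to vanish at the origin. By Lemma \ref{lem:stab}, $\nabla u_k\to\nabla u$ and $u_k\to u$ locally uniformly.

Let $U$ be a ball centered at $x_0$, with $0\notin\overline U$, on which $\chi\circ q_0=1$. By (\ref{MA}),
\begin{equation}\label{detuk}
\det D^2u_k=(1+o(1))\,(1+\theta\cos kq_0)\det D^2u\quad\text{uniformly on }U.
\end{equation}

\textbf{Step 2.} We compare $u_k$ with an explicit function. On $U$, put
\[
v_k=u-\frac{\theta\cos kq_0}{k^2\inner{\nabla q_0}{(D^2u)^{-1}\nabla q_0}}.
\]
Then, uniformly on $U$,
\begin{equation}\label{vk}
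D^2v_k=D^2u+\theta\cos(kq_0)\frac{\nabla q_0\nabla q_0^\top}{\inner{\nabla q_0}{(D^2u)^{-1}\nabla q_0}}+O(1/k).
\end{equation}
The main term lies between $(1-|\theta|)D^2u$ and $(1+|\theta|)D^2u$, and its determinant is $(1+\theta\cos kq_0)\det D^2u$. So for large $k$ the matrices $D^2v_k$ are uniformly bounded and uniformly positive definite. By (\ref{detuk}), the positive definite matrices
\[
H_k=(D^2v_k)^{-1/2}\,D^2u_k\,(D^2v_k)^{-1/2}
\]
satisfy $\det H_k\to1$ uniformly on $U$.

Let $C_k=\det(D^2v_k)(D^2v_k)^{-1}$. It is uniformly bounded and, being the cofactor matrix of a Hessian, it is symmetric with divergence free rows. For $0\le\psi\in C_c^\infty(U)$, two integrations by parts give
\[
\int\psi\det(D^2v_k)\,(\operatorname{tr}H_k-d)\dx=\int\psi\,C_k:D^2(u_k-v_k)\dx=\int(u_k-v_k)\,C_k:D^2\psi\dx .
\]
The last integral tends to zero, because $u_k-v_k\to0$ uniformly on $U$. Hence
\[
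\int\psi\det(D^2v_k)\,(\operatorname{tr}H_k-d-\log\det H_k)\dx\to0 .
\]
The last factor is the sum of $\nu-1-\log\nu$ over the eigenvalues $\nu$ of $H_k$. This function of $\nu$ is nonnegative, and bounded away from zero outside any neighborhood of $1$. Therefore $H_k\to I_d$ in measure on compact subsets of $U$.

\textbf{Step 3.} We choose the point. For small $\delta>0$, let $U_\delta$ be the ball of radius $\delta$ centered at $x_0$. By the Riemann--Lebesgue lemma again, $kq_0$ becomes equidistributed modulo $2\pi$ on $U_\delta$. So the measure of $\{x\in U_\delta:\cos kq_0(x)>1-\delta\}$ has a positive limit. For large $k$, this set contains a point $\tilde x$ with $\norm{H_k(\tilde x)-I_d}<\delta$. Since $\nabla q_0(x_0)=2\xi$, (\ref{vk}) gives
\[
D^2u_k(\tilde x)=\Phi_\xi^\tau(A)+O(\delta)+O(1/k).
\]
Also $h_k(q_0(\tilde x))=\tau+O(\delta)$ and $\nabla u_k(\tilde x)=y_0+O(\delta)+o(1)$. The implied constants do not depend on $\delta$ or $k$. Take $\delta$ small, then $k$ large, and put $h=h_k$. \eop

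The second lemma measures the failure of $\Phi$ and $\Psi$ to commute. For a triple $(A,\xi,\zeta)$, write
\[
a=\inner{\xi}{A^{-1}\xi},\qquad b=\inner{\zeta}{A\zeta},\qquad c=\inner\xi\zeta .
\]
By the Cauchy--Schwarz inequality, $c^2\le ab$, with equality exactly when $A\zeta$ is parallel to $\xi$. We call the triple \emph{oblique} if $0<c^2<ab$, and then put $w=c^2/(ab-c^2)>0$.

\begin{lemma}\label{lem:loop}
Let $(A,\xi,\zeta)$ be oblique, let $\tau\ne0$, and let $\Lambda=\Phi_\xi^{-\tau}\circ\Psi_\zeta^{-\tau}\circ\Phi_\xi^\tau\circ\Psi_\zeta^\tau$. Then for all $n\ge1$,
\[
\inner{\zeta}{\Lambda^n(A)\zeta}=\left(1+\frac{w(e^\tau-1)^2}{(1+e^\tau w)^2}\right)^n\inner{\zeta}{A\zeta}.
\]
In particular, $\norm{\Lambda^n(A)}\to+\infty$.
\end{lemma}

\pf The map $\Phi_\xi^\tau$ replaces $b$ by $b+(e^\tau-1)c^2/a$ and, by the Sherman--Morrison formula, $a$ by $e^{-\tau}a$. So it multiplies $ab-c^2$ by $e^{-\tau}$ and preserves obliqueness. The map $\Psi_\zeta^\tau$ acts in the same way with $a$ and $b$ exchanged. Thus
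\[
\Phi_\xi^\tau:(b,w)\mapsto\Big(\frac{1+e^\tau w}{1+w}\,b,\ e^\tau w\Big),\qquad
\Psi_\zeta^\tau:(b,w)\mapsto(e^{-\tau}b,\ e^\tau w).
\]
Along the four steps of $\Lambda$, the second coordinate takes the values $e^\tau w$, $e^{2\tau}w$, $e^\tau w$, $w$. The first coordinate is multiplied by
\[
e^{-\tau}\cdot\frac{1+e^{2\tau}w}{1+e^\tau w}\cdot e^\tau\cdot\frac{1+w}{1+e^\tau w}=1+\frac{w(e^\tau-1)^2}{(1+e^\tau w)^2}.
\]
Since $w$ returns to its initial value, the formula follows by induction. \eop

A point $x\ne0$ is called oblique for a smooth pair if the triple $(DT(x),\Sigma_0^{-1}x,\Sigma_1^{-1}T(x))$ is oblique. The third lemma produces such points. It is the only step of the construction that needs a hypothesis on the scatter matrices.

\begin{lemma}\label{lem:oblique}
Suppose that $\Sigma_0\Sigma_1$ is not scalar. Then the smooth pairs whose oblique points are dense in $\R^d$ form a dense subset of $\G^2$.
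\end{lemma}

\pf \textbf{Step 1.} We normalize the matrices. If $L$ is invertible, $x\mapsto L^\top T(Lx)$ is the gradient of the convex function $u(Lx)$. It is therefore the Monge map for the same generator functions and the scatter matrices $L^{-1}\Sigma_0L^{-\top}$ and $L^\top\Sigma_1L$. At corresponding points, $(A,\xi,\zeta)$ becomes $(L^\top AL,L^\top\xi,L^{-1}\zeta)$, so $a,b,c$ do not change. Taking $L=\Sigma_0^{1/2}O$ with a suitable orthogonal $O$, we may assume that
\[
\Sigma_0=I_d,\qquad\Sigma_1=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),
\]
where the $\sigma_i>0$ are not all equal.

Both distributions are now invariant under the coordinate reflections. By uniqueness, $u$ is even in each variable. For a smooth pair $\partial_{ii}u>0$, so $\partial_iu(x)$ has the sign of $x_i$. Hence
\begin{equation}\label{cpos}
c=\sum_i\sigma_i^{-2}x_i\,\partial_iu(x)>0,\qquad x\neq0.
\end{equation}

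\textbf{Step 2.} For a smooth pair with densities $f_0,f_1$, put $\ell_j=\rho_j'(0)/\rho_j(0)$, and define $\gamma>0$ by $\gamma^d\sigma_1\cdots\sigma_d=f_0(0)/f_1(0)$. We claim that
\begin{equation}\label{claim}
ab-c^2=0\text{ on }\R^d\quad\Longrightarrow\quad\ell_0=\gamma^2\ell_1 .
\end{equation}
Indeed, the hypothesis says that $\nabla(q_1\circ T)=2\,DT\,\Sigma_1^{-1}T$ is parallel to $x$ at every $x\ne0$. Since spheres are connected, $q_1\circ T$ is a radial function, and so is each homogeneous term of its Taylor expansion. Write
\[
u(x)=u(0)+\frac12\sum_i\alpha_ix_i^2+\frac14\sum_{i,j}\beta_{ij}x_i^2x_j^2+O(\norm x^6),\qquad\alpha_i>0,\quad\beta_{ij}=\beta_{ji}.
\]
Then
\[
q_1(T(x))=\sum_i\frac{\alpha_i^2}{\sigma_i^2}x_i^2+\sum_{i,j}\beta_{ij}\Big(\frac{\alpha_i}{\sigma_i^2}+\frac{\alpha_j}{\sigma_j^2}\Big)x_i^2x_j^2+O(\norm x^6).
\]
The quadratic term is radial, so $\alpha_i/\sigma_i$ does not depend on $i$. By (\ref{MA}) at the origin, $\alpha_i=\gamma\sigma_i$. The quartic term is radial, so $\beta_{ij}=\beta\sigma_i\sigma_j/(\sigma_i+\sigma_j)$ for some constant $\beta$.

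We have $\partial_{ii}u=\alpha_i+\sum_j\beta_{ij}x_j^2+2\beta_{ii}x_i^2+O(\norm x^4)$, and the off-diagonal entries of $D^2u$ are $O(\norm x^2)$. Taking logarithms in (\ref{MA}) and comparing the coefficients of $x_j^2$ gives
\[
\frac\beta\gamma\Big(1+\sum_{i=1}^d\frac{\sigma_j}{\sigma_i+\sigma_j}\Big)=\ell_0-\gamma^2\ell_1,\qquad j=1,\dots,d.
\]
The function $\sigma\mapsto\sum_i\sigma/(\sigma_i+\sigma)$ is strictly increasing and the $\sigma_j$ are not all equal. So $\beta=0$, which proves (\ref{claim}).

\textbf{Step 3.} By Carleman's theorem \cite{Carleman}, every continuous function on $\R$ is a uniform limit on $\R$ of entire functions. Applying it to $\log\rho_j(|s|)$ and taking real parts, we see that real analytic pairs are dense in $\G^2$. If such a pair has $\ell_0=\gamma^2\ell_1$, multiply $\rho_0(s)$ by $\exp(\varepsilon\sin(s/\varepsilon^2))$ with $\varepsilon>0$ small. This moves the pair by at most $\varepsilon$, increases $\ell_0$ by $1/\varepsilon$, keeps $\ell_1$, and multiplies $\gamma^d$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Thus the analytic pairs with $\ell_0\ne\gamma^2\ell_1$ are dense.

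For such a pair $u$ is analytic, so $ab-c^2$ is an analytic function on $\R^d$. It is not identically zero by (\ref{claim}), and hence it is positive on a dense set. Together with (\ref{cpos}), this proves the lemma. \eop

\begin{theorem}\label{thm:large}
Suppose that $\Sigma_0\Sigma_1$ is not scalar. For every ball $B$ and every $K>0$, the smooth pairs whose Monge map satisfies $\sup_B\norm{DT}>K$ are dense in $\G^2$.
\end{theorem}

\pf Let $(\rho_0,\rho_1)$ be a smooth pair with an oblique point $x_0\in B$, and let $0<\tau\le1/4$. By Lemma \ref{lem:oblique}, it suffices to find a pair with the required property within distance $4\tau$ of $(\rho_0,\rho_1)$.

Put $y_0=T(x_0)$, $A_0=DT(x_0)$, $\xi=\Sigma_0^{-1}x_0$ and $\zeta=\Sigma_1^{-1}y_0$. Define $A_1,A_2,\dots$ by applying $\Psi_\zeta^\tau,\Phi_\xi^\tau,\Psi_\zeta^{-\tau},\Phi_\xi^{-\tau}$ in turn, periodically. Let $\tau_0^l$ and $\tau_1^l$ be the sums of the exponents of the maps $\Phi$ and of the maps $\Psi$, respectively, among the first $l$ steps. Both belong to $\{0,\tau\}$.

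We claim that for every $l\ge0$ and $\eta>0$ there are smooth functions $h_0,h_1$ with $|h_0|,|h_1|\le4\tau$ and a point $x$ with the following property. If $\tilde T$ is the Monge map of $(\rho_0e^{h_0},\rho_1e^{h_1})$ and $y=\tilde T(x)$, then the five quantities
\begin{equation}\label{five}
\norm{x-x_0},\quad\norm{y-y_0},\quad\|D\tilde T(x)-A_l\|,\quad|h_0(q_0(x))-\tau_0^l|,\quad|h_1(q_1(y))-\tau_1^l|
\end{equation}
are less than $\eta$.

For $l=0$, take $h_0=h_1=0$ and $x=x_0$. Assume the claim for $l$. Suppose that step $l+1$ is $\Phi_\xi^{\pm\tau}$; the case of $\Psi_\zeta^{\pm\tau}$ is identical, using the second statement of Lemma \ref{lem:osc}. Given $\eta$, apply the claim for $l$ with a tolerance $\eta'<\min\{\tau/2,\eta/4\}$. By continuity of $\Phi$, we can take $\eta'$ so small that $x,y\ne0$ and
\[
\big\|\Phi^{\pm\tau}_{\Sigma_0^{-1}x}(D\tilde T(x))-A_{l+1}\big\|<\eta/2 .
\]
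With $h_0,h_1,x$ now fixed, apply Lemma \ref{lem:osc} to $(\rho_0e^{h_0},\rho_1e^{h_1})$ at $x$, with exponent $\pm\tau$ and tolerance $\eta''<\eta'$. Choose $\eta''$ so small that
\begin{itemize}
\item $|h_0(s)-\tau_0^l|<2\eta'$ whenever $|s-q_0(x)|<\eta''$;
\item $|h_0\circ q_0-\tau_0^l|<2\eta'$ within distance $\eta''$ of $x$, and $|h_1\circ q_1-\tau_1^l|<2\eta'$ within distance $\eta''$ of $y$.
\end{itemize}
The lemma gives $h$ and $\tilde x$. Wherever $h\ne0$, we have
\[
|h_0+h|\le\tau+2\eta'+2\tau\le4\tau,
\]
and elsewhere $|h_0+h|=|h_0|\le4\tau$. For the functions $h_0+h$, $h_1$ and the point $\tilde x$, the quantities (\ref{five}) with index $l+1$ are at most $2\eta'$, $2\eta'$, $\eta/2+\eta'$, $3\eta'$ and $2\eta'$. This proves the claim.

By Lemma \ref{lem:loop}, there is $n$ with $\norm{A_{4n}}>K+1$. Apply the claim with $l=4n$ and $\eta<1$ so small that $x\in B$. The resulting pair has $\|D\tilde T(x)\|>K$. \eop

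\section{Generic counterexamples for elliptically contoured distributions}\label{sec5}

We first relate the Monge map to lower bounds for the density of the barycenter.

\begin{lemma}\label{lem:lip}
Let $\mu_0,\mu_1\in\mathcal P_2(\R^d)$ have positive continuous densities $f_0,f_1$, and let $0<t<1$. Then $\mu_t$ has a density $p_t$ and gives positive mass to every ball. If $p_t$ has a positive essential infimum on some ball, then $T$ is Lipschitz on some ball.
\end{lemma}

\pf The map $T_t$ is the gradient of a $C^1$ and $(1-t)$-strongly convex function. So it is a homeomorphism of $\R^d$, and its inverse $S$ is a $(1-t)^{-1}$-Lipschitz gradient of a convex function. For every Borel set $E$ we have $\mu_t(E)=\mu_0(S(E))$. This is positive when $E$ is a ball, and the area formula gives
\[
p_t=(f_0\circ S)\det DS\quad\text{almost everywhere.}
\]
Suppose that $p_t$ has a positive essential infimum on a ball $B$. Since $f_0\circ S$ is bounded on $B$, so does $\det DS$. As $0\le DS\le(1-t)^{-1}I_d$, there is $\delta>0$ with $DS\ge\delta I_d$ almost everywhere on $B$. Mollifying the Lipschitz map $S$ and integrating along segments, we obtain
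\[
\inner{S(z)-S(z')}{z-z'}\ge\delta\norm{z-z'}^2,\qquad z,z'\in B.
\]
Thus $T_t$ is $\delta^{-1}$-Lipschitz on the open set $S(B)$, and $T=(T_t-(1-t)\operatorname{Id})/t$ is Lipschitz there. \eop

\begin{theorem}\label{thm:main}
Suppose that $\Sigma_0\Sigma_1$ is not scalar. There is a dense $G_\delta$ set $\mathcal R\subset\G^2$ such that, for all $(\rho_0,\rho_1)\in\mathcal R$ and all centers, the distributions $\mu_j=E_d(m_j,\Sigma_j,\rho_j)$ have the following properties.
\begin{enumerate}
\item The Monge map from $\mu_0$ to $\mu_1$ is not Lipschitz on any ball.
\item For every $t\in(0,1)$ and every ball $B$, the barycenter $\mu_t$ and its density $p_t$ satisfy
\[
\mu_t(B)>0,\qquad\operatorname*{ess\,inf}_Bp_t=0 .
\]
\item For every $t\in(0,1)$, there is no ball on which $p_t$ agrees almost everywhere with a continuous function.
\end{enumerate}
\end{theorem}

\pf For a ball $B$ and an integer $K\ge1$, let $\mathcal O(B,K)$ be the set of pairs in $\G^2$ whose Monge map satisfies $\norm{T(x)-T(x')}>K\norm{x-x'}$ for some $x,x'\in B$. It is open by Lemma \ref{lem:stab} and dense by Theorem \ref{thm:large}. Let $\mathcal R$ be the intersection of these sets over all $K$ and all balls with rational center and radius. By Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set.

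The first property holds by construction, and the second follows from Lemma \ref{lem:lip}. A continuous version of $p_t$ on a ball $B$ would have infimum zero on every smaller ball. It would then vanish on $B$, which contradicts $\mu_t(B)>0$. \eop

\begin{remark}
For these pairs, no superlevel set $\{p_t>s\}$ with $s>0$ contains a ball, even up to a null set. The theorem is sharp in two respects. It has no analogue for positive, locally H\"older generator functions, since then $T_t$ is a $C^1$ diffeomorphism by Theorem \ref{thm:CF} and $p_t$ is positive and continuous. Also, the Monge map of every pair in $\G^2$ belongs to $W^{1,r}_{\rm loc}$ for all finite $r$ by \cite{Caf}, so only the endpoint $r=\infty$ can fail.
\end{remark}

Combining Theorems \ref{thm:cont} and \ref{thm:main} gives the classification.

\begin{corollary}\label{cor}
For scatter matrices $\Sigma_1,\dots,\Sigma_N$ with $N\ge2$, the following conditions are equivalent.
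\begin{enumerate}
\item For all continuous generator functions and all $\lambda\in\Gamma_N$, zero weights being allowed, the barycenter of the distributions $E_d(m_j,\Sigma_j,\rho_j)$ has a continuous density.
\item $\Sigma_i\Sigma_j$ is scalar whenever $i\ne j$.
\end{enumerate}
If $N\ge3$, or if $\Sigma_1=\dots=\Sigma_N$, they hold exactly when all the distributions are radially contoured.
\end{corollary}

\pf The second condition implies the first by Theorem \ref{thm:cont}. If $\Sigma_i\Sigma_j$ is not scalar for some $i\ne j$, apply Theorem \ref{thm:main} with $\lambda_i=\lambda_j=1/2$.

For the last sentence, scalar matrices clearly satisfy the second condition. Conversely, that condition makes each $\Sigma_i^2$ scalar. This is immediate when the matrices are equal, and for distinct $i,j,k$ we have $\Sigma_i^2=(\Sigma_i\Sigma_j)(\Sigma_k\Sigma_j)^{-1}(\Sigma_k\Sigma_i)$. A positive definite matrix with a scalar square is scalar. \eop

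\begin{example}
Let $0<\varepsilon<1$ and $\Sigma=\operatorname{diag}(1+\varepsilon,1,\dots,1)$. Since $\mathcal R$ is dense, there are continuous functions $\rho_0,\rho_1$ with
\[
e^{-\varepsilon}e^{-s/2}\le\rho_j(s)\le e^{\varepsilon}e^{-s/2},\qquad s\ge0,
\]
such that the midpoint of $E_d(0,\Sigma,\rho_0)$ and $E_d(0,\Sigma,\rho_1)$ has a continuous density on no ball. By repeating the second marginal, the same holds for any $N\ge2$ and any positive weights. If $\Sigma$ is replaced by $I_d$, the same generator functions give a continuous density on all of $\R^d$.
\end{example}

\section{Conclusion and discussion}\label{sec6}

Barycenters of radially contoured distributions with continuous generator functions have continuous densities, which settles the question in \cite{CZ}. For two elliptically contoured distributions, this holds for all continuous generator functions exactly when the scatter matrices are reciprocal. For any other pair of matrices, it fails on every ball for generic positive continuous generator functions.

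Two questions remain. First, the construction gives no control on the modulus of continuity of the generator functions. A cycle of amplitude $\tau$ in Lemma \ref{lem:loop} has an effect of order $\tau^2$, which suggests a square Dini condition as the threshold, but we have not proved this. Second, for three or more different scatter matrices, our counterexample in Corollary \ref{cor} uses only two nonzero weights. We have not treated general scatter matrices with all $N\ge3$ weights positive.

\end{document}
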